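# Error exponent and dispersion at high SNR for detecting a two-state signal with random durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal alternates between two levels $\mu_2>\mu_1\ge0$, stays at each level for a random bounded time, and is observed in Gaussian noise of variance $\sigma^2$. Its Neyman–Pearson error exponent is a Lyapunov exponent, for which no formula is known. We compute four terms of this exponent as $\sigma\to0$. Let $\Delta$ be the longest duration of the low state. The exponent falls short of the value predicted by the weakest signal pattern by $\frac{2\Delta}{\Delta+1}\frac{\mu_2-\mu_1}{\mu_2+\mu_1}$ nats per sample in the limit, whatever the (positive) duration probabilities. The next term involves the Riemann zeta function at $1/2$. We also find the high-SNR dispersion of the optimal test, which is given by a Wallis product. The proofs reduce the likelihood ratio to a particle system on a ring, analyzed through a Bethe ansatz determinant.

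**Keywords.** Random duration model, hypothesis testing, error exponent, dispersion, Lyapunov exponent, Bethe ansatz.

## I. Introduction

We study the detection of a two-state signal whose states last for random times. Bajović, He, Stanković, Vukobratović and Stanković [1] proposed this model for recognizing household appliances in smart meter data. They wrote the likelihood ratio as a product of random matrices and expressed the error exponent through the top Lyapunov exponent. They then derived a lower bound, which their simulations suggested might be exact.

When the noise is weak, the hardest signal to rule out is the one of least energy. This signal is periodic, with $\Delta$ low samples followed by one high sample. Noise can, however, imitate a signal with random durations better than it imitates any fixed pattern, because one shortened phase moves all later high samples onto different noise values. We call this a *slip*. As the noise decreases, slips become rarer, but each one gains more likelihood. We ask how much slips cost the detector.

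Closed-form exponents are known for Gauss–Markov signals [2], and bounds for hidden random walks [3]. The closest asymptotic results concern the $2\times2$ matrices of Derrida and Hilhorst [4], which describe two competing states in a centered random field. References [5], [6] prove that the Lyapunov exponent then has the form $\kappa_1/(\Gamma+\kappa_2)$ up to a small error, where $\Gamma$ is the cost of a switch. Collin [7] identifies $\kappa_2$ by passing to the maximal energy and using ladder heights. In our problem $\Delta+1\ge3$ states compete, and those one-dimensional constructions do not apply. For more than two states we know only of approximate calculations, such as [8].

The diffusion behind our problem is the Brownian model of a closed cyclic queue, whose throughput is classical [9]. It is also a limit of the exclusion process on a ring, whose diffusion constant and current cumulants were found in [10], [11]. Our determinant is a Brownian version of the known eigenfunctions of that process [11], [12]. We borrow the shifted boundary from the corrected diffusion approximation [13].

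**Contributions.** We give the high-SNR error exponent to four terms, with a remainder of order $\sigma^2$ up to logarithms. The estimate also yields an explicit singularity of Derrida–Hilhorst type for a ring of any number $N\ge3$ of competing states. We then give the leading term of the dispersion, which governs the $\sqrt t$ correction to the logarithm of the miss probability. As a by-product, the gap between the exponent and the bound of [1] diverges at high SNR.

**Paper outline.** Section II describes the model and Section III introduces two auxiliary constructions. Section IV passes from the likelihood ratio to a max-plus recursion. The main results are stated in Section V and proved in Section VI, and Section VII concludes. Lemmas 1–5 are proved in the Appendix.

**Notation.** We write $x^\pm=\max(\pm x,0)$, $\nabla^2$ for the Laplacian, $Q$ for the Gaussian tail function and $\zeta_R$ for the Riemann zeta function. Probabilities, expectations and $L^p$ norms $\|\cdot\|_p$ are taken under the null hypothesis. Constants $C,c>0$ may depend on the duration laws. With $\ell$ as in (1), $\tilde O(x)$ means $O(x\log^C\ell)$.

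## II. Problem setup

The state sequence starts with $S_1=1$ and alternates between phases in states 1 and 2. The phase durations are independent. A state-$m$ phase has length $d\in\{1,\dots,\Delta_m\}$ with probability $p_{md}$, where $p_{m\Delta_m}>0$. We test

$$\mathcal H_0: X_k=\sigma\omega_k\qquad\text{against}\qquad\mathcal H_1: X_k=\mu_{S_k}+\sigma\omega_k,$$

where the $\omega_k$ are i.i.d. standard Gaussian and independent of the states.

Put $\Delta=\Delta_1$. We assume $\Delta\ge2$, $p_{1,\Delta-1}>0$ and $p_{21}>0$. This covers the setting of [1], where all $p_{md}$ are positive. Define

$$N=\Delta+1,\quad p_*=p_{1\Delta}p_{21},\quad \beta=\frac{\mu_2-\mu_1}{\sigma},\quad \ell=\frac{\mu_1+\mu_2}{2\sigma}.\tag{1}$$

Note that $\beta\le2\ell$.

**Likelihood ratio and error exponent.** Let $P(s^t)$ be the prior probability of the state sequence $s^t$, and let $f_m(x)=(\mu_mx-\mu_m^2/2)/\sigma^2$. The likelihood ratio is

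$$L_t=\sum_{s^t}P(s^t)\exp\sum_{k\le t}f_{s_k}(X_k).$$

The error exponent is $\zeta=-\lim t^{-1}\mathbb E\log L_t$. We write $P^\alpha_{\mathrm{miss},t}$ for the least miss probability at false alarm level $\alpha\in(0,1)$.

The periodic pattern, weighted by its prior probability, has exponent

$$\zeta_0=\frac{\Delta\mu_1^2+\mu_2^2}{2N\sigma^2}-\frac{\log p_*}{N}.$$

Since $f_2(X_k)-f_1(X_k)=\beta(\omega_k-\ell)$ under $\mathcal H_0$, we have

$$\log L_t=-t\zeta_0+\frac{\mu_1}{\sigma}\sum_{k\le t}\omega_k+F_t,\tag{2}$$

where

$$F_t=\frac{t(\beta\ell-\log p_*)}N+\log\sum_{s^t}P(s^t)\,e^{\beta\sum_{k:s_k=2}(\omega_k-\ell)}.$$

## III. Preliminaries

Two constants appear in the results:

$$\kappa=-\frac{\zeta_R(1/2)}{\sqrt\pi}=0.8239\ldots,\qquad w=\prod_{j=1}^{\Delta}\frac{2j}{2j+1}.$$

**Polynomials on the ring.** For $u=(u_0,\dots,u_{N-1})\in\mathbb R^N$ define the gaps $g_i=u_i-u_{i+1}$ for $i\le N-2$, and $g_{N-1}=u_{N-1}-u_0+1$. Gap indices are read modulo $N$.

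**Lemma 1.** There are real polynomials $\Phi,\Psi,a_i,b_i$ on $\mathbb R^N$ such that:

1. $\sum_i\partial_i\Phi=1$ and $\frac12\nabla^2\Phi=\Delta$;
2. $\sum_i\partial_i\Psi=0$ and $\frac12\nabla^2\Psi=|\nabla\Phi|^2-w$;
3. $\partial_i\Phi=g_ia_i$ and $\partial_i\Psi=g_ib_i$, and $a_i$ vanishes on $\{g_i=g_{i+1}=0\}$.

In particular, $\Phi-u_0$, $\Psi$, $a_i$ and $b_i$ depend only on the gaps. For example, $N=3$ gives $\partial_i\Phi=g_i(g_i+2g_{i+1})$.

**Overshoot correction.** Let $r(x)=\kappa x^--\frac12(x^-)^2$.

**Lemma 2.** There is a function $q$ with $|q(x)|\le C(1+x^2)$ on $\mathbb R$ and $|q(x)|\le Ce^{-cx}$ for $x\ge0$, such that for $\xi\sim\mathcal N(0,2)$,

$$\mathbb E\,q(x^++\xi)=q(x)-r(x),\qquad x\in\mathbb R.$$

## IV. Max-plus recursion for the likelihood ratio

We first define the dispersion $V$. The form of the next lemma is standard; what we need is the explicit dependence on $\ell$.

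**Lemma 3.** There is a martingale $M_t$ with $M_0=0$ and stationary ergodic increments of finite variance $V$, such that

$$\sup_t\|\log L_t+t\zeta-M_t\|_2\le C(1+\ell^2).\tag{3}$$

Consequently, as $t\to\infty$,

$$-\log P^\alpha_{\mathrm{miss},t}=t\zeta-\sqrt{tV}\,Q^{-1}(\alpha)+o(\sqrt t).\tag{4}$$

For $m\in\{1,N-1\}$ and $t\ge N^2$, consider chains $0=t_0<t_1<\dots<t_n=t$ with all steps in $[m,N]$. The number of slips of a chain is $D=\sum_j(N-t_j+t_{j-1})=Nn-t$. Put

$$T^m_t(\ell)=\max_{\text{chains}}\Big\{\sum_{j=1}^n\omega_{t_j}-\frac{\ell D}{N}\Big\}.$$

This quantity is nonincreasing in $\ell$, and $T_t^{N-1}\le T_t^1$.

**Lemma 4.** Let $p_0=p_{21}\min(p_{1\Delta},p_{1,\Delta-1})$ and $\delta=(2N/\beta)\log(\ell/p_0)$. For $\ell\ge2$ and $t\ge2N^2$,

$$\beta T_t^{N-1}(\ell+\delta)\le F_t\le\beta\max_{t-N<t'\le t}T^1_{t'}(\ell-\delta)+\beta\ell+\frac{2t}{\ell^2}+\log\frac t{p_*^2}.\tag{5}$$

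The sequence $T^m_t(\ell)-t\ell/N$ solves the recursion

$$U_t=\omega_t-\ell+\max_{m\le j\le N}U_{t-j}.\tag{6}$$

For a solution of (6), define

$$G_t=U_t-U_{t+1},\qquad d_t=\max_{0\le j\le N-m}(U_{t+j}-U_t),\qquad \xi_t=\omega_{t+N}-\omega_{t+N+1}.$$

Then

$$U_{t+N}=U_t+d_t+\omega_{t+N}-\ell,\qquad G_{t+N}=G_t+\xi_t+d_t-d_{t+1}.\tag{7}$$

**Lemma 5.** Let $\ell\ge1$. On an extended probability space, (6) has a solution $(U_t)_{t\in\mathbb Z}$ with $U_0=0$ such that $(G_{t-1},\omega_t)$ is stationary and $\omega_{t+1}$ is independent of $\mathcal F_t=\sigma(G_{k-1},\omega_k:k\le t)$. With $W_t=\max_{|k-t|\le N^2}|\omega_k|$, it satisfies

$$-CW_t\le G_t\le\ell+CW_t,\qquad 0\le d_t\le CW_t,\tag{8}$$

$$\mathbb E\sup_{t\ge N^2}\big|T_t^m(\ell)-t\ell/N-U_t\big|\le C\ell.\tag{9}$$

Let $v_m(\ell)=\mathbb Ed_0$ for this solution. By (7), $\mathbb EU_t=t(v_m(\ell)-\ell)/N$. Together with (8) and (9), this gives

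$$\mathbb ET_t^m(\ell)=\frac{t\,v_m(\ell)}N+O(\ell),\tag{10}$$

uniformly in $t\ge2N^2$. The same estimate holds for $\mathbb E\max_{t-N<t'\le t}T^m_{t'}(\ell)$.

## V. Main results

**Theorem 6.** Fix $\beta_0>0$. As $\ell\to\infty$, uniformly over $\beta\ge\beta_0$,

$$\zeta=\zeta_0-\frac{\Delta}{\Delta+1}\cdot\frac{\beta}{\ell+(\Delta+1)\kappa}+\tilde O(\ell^{-2}).\tag{11}$$

In particular, for fixed $\mu_1,\mu_2$ and $\sigma\to0$,

$$\begin{aligned}\zeta={}&\frac{\Delta\mu_1^2+\mu_2^2}{2(\Delta+1)\sigma^2}-\frac{\log(p_{1\Delta}p_{21})}{\Delta+1}-\frac{2\Delta}{\Delta+1}\cdot\frac{\mu_2-\mu_1}{\mu_2+\mu_1}\\&-\frac{4\Delta\,\zeta_R(1/2)}{\sqrt\pi}\cdot\frac{\mu_2-\mu_1}{(\mu_2+\mu_1)^2}\,\sigma+\tilde O(\sigma^2).\end{aligned}$$

**Theorem 7.** For fixed $\mu_1,\mu_2$, the dispersion in (4) satisfies

$$\lim_{\sigma\to0}\sigma^2V=\frac{\Delta\mu_1^2+\mu_2^2-(1-w)(\mu_2-\mu_1)^2}{\Delta+1}.$$

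**The cost of slips.** A slip costs $\beta\ell/N$ in log-likelihood, and following a different shift of the pattern for $n$ periods gains about $\beta\sqrt n$. Slips therefore pay off once in about $\ell^2$ periods, and they gain about $\beta/\ell$ per sample. This ratio does not depend on $\sigma$, which explains why the loss persists at high SNR.

If instead $\beta$ is fixed and $\mu_1/\sigma\to\infty$, then (11) gives

$$\zeta_0-\zeta\sim\frac{N-1}{N}\cdot\frac{\beta^2}{\log(1/\varepsilon)},\qquad\varepsilon=e^{-\beta\ell}.$$

This is the analogue, for a ring of $N$ states, of the leading term in [5]–[7].

**Special case $\mu_1=0$.** The loss $\zeta_0-\zeta$ tends to $2\Delta/(\Delta+1)$, and $V/(2\zeta)\to w$. For a known deterministic signal the latter ratio equals 1, whereas $w\sim\frac12\sqrt{\pi/\Delta}$ for large $\Delta$. Slips thus change the dispersion already at leading order.

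**Comparison with the bound of [1].** For $\mu_1=0$ and large $\beta$, [1, Lemma 9] writes that bound as the minimum of $\mathcal D+(\sqrt R-\sqrt H)^2$ over duration histograms with $H\le R$. Here $\mathcal D$ is a bounded sum of relative entropies, $H$ is the entropy of the histogram, and $R$ is its average SNR.

Let all state-2 phases have length 1. Let a fraction $\epsilon$ of the state-1 phases have length $\Delta-1$, and the rest length $\Delta$. Then $R=\beta^2/(2(N-\epsilon))$. Moreover $N^{-1}\epsilon\log(1/\epsilon)\le H\le\log2$, whether entropy is counted per phase or per sample. The choice $\epsilon=(N\beta)^{-2}\log\beta$ shows that the bound is at most $\beta^2/(2N)-c\log\beta$ for large $\beta$. By Theorem 6, $\zeta=\beta^2/(2N)+O(1)$, so the gap diverges.

## VI. Proofs of Theorems 6 and 7

Fix $m\in\{1,N-1\}$, take the solution from Lemma 5, and write $v=v_m(\ell)$. Let

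$$\lambda=\ell+N\kappa,\qquad \Phi_\lambda(u)=\lambda\Phi(u/\lambda),\qquad\Psi_\lambda(u)=\lambda^2\Psi(u/\lambda).$$

Group time into periods by defining, for $0\le i<N$,

$$u^n_i=U_{nN+i}+n\ell-i\kappa,\qquad\omega^n_i=\omega_{nN+i},\qquad d^n_i=d_{nN+i}.$$

By (7), $u^{n+1}=u^n+\omega^{n+1}+d^n$. For $n\ge0$, the vector $\omega^{n+1}$ is independent of $\mathcal F_{nN+N-1}$, which determines $u^n$. The gaps of $u^n/\lambda$ form a stationary sequence, and by (8) each of their moments is bounded uniformly in $\ell$.

**Lemma 8.** As $\ell\to\infty$:

1. $v=\Delta/\lambda+\tilde O(\ell^{-3})$;
2. $\mathbb E|\nabla\Phi_\lambda(u^0)|^2=w+\tilde O(\ell^{-1})$;
3. for $B=\lceil\ell^3\rceil$,
$$\Big\|T^m_{BN}(\ell)-\frac{B\Delta}\lambda-\sum_{n=0}^{B-1}\nabla\Phi_\lambda(u^n)\cdot\omega^{n+1}\Big\|_1=\tilde O(\ell).$$

*Proof.* Let $W=\max_{|k|\le2N^2}|\omega_k|$, $\Omega=\{W\le\log\ell\}$ and $K=\log^2\ell$. In Steps 1–4, every variable is bounded by a polynomial in $\ell+W$. Hence $\Omega^c$ contributes less than any power of $1/\ell$ to each expectation. We call such terms negligible.

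Recall that $d_t$ is the maximum of $0$ and the sums $-(G_t+\dots+G_{t+j-1})$ for $1\le j\le N-m$. On $\Omega$, for $0\le t\le N$, the bounds (8) therefore give

$$d_t>0\ \Rightarrow\ G_t\le C\log\ell,\qquad\quad d_t\ne G_t^-\ \Rightarrow\ G_{t+1}\le C\log\ell.\tag{12}$$

*Step 1: an identity for $v$.* For $0\le s\le1$, put $u(s)=u^0+\omega^1+sd^0$ and $h_i(s)=\lambda g_i(u(s)/\lambda)$. Substituting the definitions and using (7),

$$h_i(s)=G_i+\kappa+sd_i+\eta_i+\rho_i(s).\tag{13}$$

For $i\le N-2$ we have $\eta_i=\xi_i$ and $\rho_i(s)=-sd_{i+1}$. For the last gap, $\eta_{N-1}=\omega_{2N-1}$ and $\rho_{N-1}(s)=(1-s)d_0$. For every $i$, both $\eta_i$ and $\xi_i$ are centered and independent of $(u^0,G_i)$.

By Lemma 1(3),

$$\Phi_\lambda(u^1)-\Phi_\lambda(u^0+\omega^1)=\frac1\lambda\sum_iI_i,\qquad I_i=d_i\int_0^1h_i(s)\,a_i(u(s)/\lambda)\,ds.\tag{14}$$

Gaussian averaging acts on polynomials as $e^{\nabla^2/2}$. So Lemma 1(1) gives $\mathbb E\Phi_\lambda(u+\omega^1)=\Phi_\lambda(u)+\Delta/\lambda$ for every fixed $u$. Also, $\Phi_\lambda(u^n)-u_0^n$ is stationary, so $\mathbb E[\Phi_\lambda(u^1)-\Phi_\lambda(u^0)]=v$. Thus

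$$v=\frac\Delta\lambda+\frac1\lambda\sum_i\mathbb EI_i.\tag{15}$$

On $\Omega\cap\{d_i>0\}$, (12) and (13) give $h_i(s)=\tilde O(1)$. Hence $\mathbb E|I_i|=\tilde O(v)$, up to a negligible term. Inserting this in (15) yields

$$v=O(1/\ell),\qquad\mathbb E|I_i|=\tilde O(1/\ell).\tag{16}$$

*Step 2: small gaps are rare.* Let $J(x)=((K-x)^+)^2$. This function is convex, and for $x\le K$ it satisfies

$$J(x+y)\ge J(x)+J'(x)y+(y^-)^2.$$

Therefore $\mathbb EJ(G_0+\xi_0)-\mathbb EJ(G_0)\ge\mathbb P(G_0\le K)$. By stationarity, $\mathbb EJ(G_0)=\mathbb EJ(G_N)$. By (7), on $\Omega$,

$$|J(G_0+\xi_0)-J(G_N)|\le\tilde O(1)(d_0+d_1).$$

It follows from (16) that

$$\mathbb P(G_0\le K)=\tilde O(1/\ell).\tag{17}$$

*Step 3: cancellation at the boundary.* Fix $i$ and put $\bar a=a_i(u^0/\lambda)$. On $\Omega$ we have $\bar a=O(1)$ and $a_i(u(s)/\lambda)=\bar a+\tilde O(1/\ell)$. We claim that on $\Omega\cap\{G_i\le K\}$,

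$$I_i=\bar a\,\big(r(G_i)+G_i^-\eta_i\big)+\tilde O(1/\ell),\tag{18}$$

$$a_i(u^1/\lambda)\,q(G_{i+N})=\bar a\,q(G_i^++\xi_i)+\tilde O(1/\ell).\tag{19}$$

Suppose first that $G_{i+1}>K$. By (12), $d_{i+1}=0$ and $d_i=G_i^-$. If $i=N-1$, then also $d_0=0$, because $G_0=G_N+O(\log\ell)$ by (7). Thus $\rho_i=0$ and $G_{i+N}=G_i^++\xi_i$. The latter identity gives (19), and (18) follows from

$$G_i^-\int_0^1(G_i+\kappa+sG_i^-+\eta_i)\,ds=r(G_i)+G_i^-\eta_i.$$

Suppose next that $G_{i+1}\le K$. Then the gaps $g_i$ and $g_{i+1}$ of $u^0/\lambda$ are both $\tilde O(1/\ell)$; for $i=N-1$ we again use $G_0=G_N+O(\log\ell)$. By Lemma 1(3), $\bar a=\tilde O(1/\ell)$. All other factors are $\tilde O(1)$, so every term in (18) and (19) is $\tilde O(1/\ell)$. This proves the claim.

On $\Omega\cap\{G_i>K\}$, both $I_i$ and the main term of (18) vanish. There the arguments of $q$ in (19) exceed $K/2$, so both of those terms are negligible. By (17), the expectations of (18) and (19) therefore hold with error $\tilde O(\ell^{-2})$.

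By stationarity, the left side of (19) has mean $\mathbb E[\bar a\,q(G_i)]$. By Lemma 2 and the independence of $\xi_i$, its main term on the right has mean $\mathbb E[\bar a\,(q(G_i)-r(G_i))]$. Hence $\mathbb E[\bar a\,r(G_i)]=\tilde O(\ell^{-2})$.

Since $\mathbb E[\bar aG_i^-\eta_i]=0$, (18) now gives $\mathbb EI_i=\tilde O(\ell^{-2})$. Part 1 follows from (15).

*Step 4: proof of part 2.* By stationarity, $\mathbb E[\Psi_\lambda(u^1)-\Psi_\lambda(u^0)]=0$. Gaussian averaging and Lemma 1(2) give

$$\mathbb E[\Psi_\lambda(u^0+\omega^1)-\Psi_\lambda(u^0)]=\mathbb E|\nabla\Phi_\lambda(u^0)|^2-w+O(\ell^{-2}).$$

The remaining increment is $\sum_id_i\int_0^1h_i(s)\,b_i(u(s)/\lambda)\,ds$. Its mean is $\tilde O(1/\ell)$ by the argument for (16).

*Step 5: proof of part 3.* By (9), $T^m_{BN}(\ell)$ differs from $\Phi_\lambda(u^B)-\Phi_\lambda(u^0)$ by $O(\ell)$ in $L^1$. Write each increment $\Phi_\lambda(u^{n+1})-\Phi_\lambda(u^n)$ as

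$$\nabla\Phi_\lambda(u^n)\cdot\omega^{n+1}+\frac\Delta\lambda+Y_n+\big[\Phi_\lambda(u^{n+1})-\Phi_\lambda(u^n+\omega^{n+1})\big].$$

The $Y_n$ are centered second-order Taylor remainders. They are martingale differences with $\|Y_n\|_2=O(1/\ell)$. By (14) and (16), each bracket has $L^1$ norm $\tilde O(\ell^{-2})$. The total error is $O(\ell+\sqrt B/\ell)+\tilde O(B/\ell^2)=\tilde O(\ell)$. ∎

**Proof of Theorem 6.** Take expectations in (5), divide by $t$ and let $t\to\infty$. By (2) and (10),

$$\frac\beta Nv_{N-1}(\ell+\delta)\le\zeta_0-\zeta\le\frac\beta Nv_1(\ell-\delta)+\frac2{\ell^2}.$$

We have $\beta\delta=O(\log\ell)$ and $\beta_0\le\beta\le2\ell$. By Lemma 8(1), both sides equal $\beta\Delta/(N\lambda)+\tilde O(\ell^{-2})$. This is (11), and substituting (1) gives the expansion in $\sigma$. ∎

**Proof of Theorem 7.** Here $\beta\asymp\ell\asymp1/\sigma$ and $\delta=\tilde O(1/\ell)$. Take $B=\lceil\ell^3\rceil$ and $t=BN$.

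By monotonicity, $\beta T^1_t(\ell)$ lies between the two bounds in (5), as $F_t$ does. By (10) and Lemma 8(1), the means of these bounds differ by $\tilde O(\ell^2)$. Hence $\|F_t-\beta T_t^1(\ell)\|_1=\tilde O(\ell^2)$.

Taking $m=1$, define

$$\mathcal M=\sum_{n=0}^{B-1}\sum_{i=0}^{N-1}\Big(\frac{\mu_1}\sigma+\beta\,\partial_i\Phi_\lambda(u^n)\Big)\omega_i^{n+1},\qquad\mathcal E=\log L_t-\mathbb E\log L_t-\mathcal M.$$

By (2) and Lemma 8(3), $\|\mathcal E\|_1=\tilde O(\ell^2)$.

Every partial derivative of $\log L_t$ with respect to an $\omega_k$ lies in $[0,\mu_2/\sigma]$. Gaussian concentration therefore bounds the $L^4$ norm of $\log L_t-\mathbb E\log L_t$ by $O(\ell\sqrt t)$. Burkholder's inequality gives the same bound for $\mathcal M$. Since $\ell\sqrt t\asymp\ell^{5/2}$,

$$\|\mathcal E\|_2\le\|\mathcal E\|_1^{1/3}\|\mathcal E\|_4^{2/3}=\tilde O(\ell^{7/3})=o(\ell\sqrt t).$$

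By (3), the standard deviation of $\log L_t$ is $\sqrt{tV}+O(\ell^2)$. So $\sqrt{tV}=\|\mathcal M\|_2+o(\ell\sqrt t)$. Finally, Lemma 1(1) and Lemma 8(2) give

$$\sigma^2\,\mathbb E\mathcal M^2=B\big[N\mu_1^2+2\mu_1(\mu_2-\mu_1)+(w+o(1))(\mu_2-\mu_1)^2\big].$$

Dividing by $t=BN$ and rearranging proves the theorem. ∎

## VII. Conclusion

At high SNR, detection of a signal with random durations is governed by rare slips among the $\Delta+1$ shifts of its weakest pattern. We computed their effect on the error exponent and on the dispersion in closed form. The estimates hold for fixed duration laws, and we have not optimized the logarithms in the remainder. The argument requires that the high state can last a single sample. Without that assumption, different shifts share noise samples, and the problem remains open.

## Appendix

**Proof of Lemma 1.** Let $k(y)$ be the solution of $k=ye^{k/N}$ that is analytic near $y=0$ and has $k(0)=0$. For small $z\ne0$, let $k_1,\dots,k_N$ be its values at the $N$th roots of $z$. They are distinct and satisfy $k_j^N=ze^{k_j}$. Define

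$$\psi_z(u)=\frac{\det\big[k_j^{\,i}e^{k_ju_i}\big]}{\det\big[k_j^{\,i}\big]},\qquad 0\le i<N,\quad1\le j\le N.$$

Lagrange inversion gives the power sums

$$s_e(z):=\sum_jk_j^e=e\sum_{n:\,nN\ge e}\frac{n^{nN-e-1}}{(nN-e)!}z^n,\qquad e=1,2,\dots$$

As a function of the $k_j$, the ratio $\psi$ is symmetric and entire. It equals 1 at $u=0$ and is unchanged by the scaling $(k,u)\mapsto(ck,u/c)$. Its Taylor term of degree $n$ in $k$ is thus a polynomial of degree $n$ in $u$. Since $k_j=O(|z|^{1/N})$, it follows that $\psi_z$ is a power series in $z$ with $\psi_0=1$, whose coefficients are real polynomials in $u$.

Use $\theta=s_1(z)$ as the local parameter. We have

$$\theta=\frac z{(N-1)!}+\frac{2^{2N-2}z^2}{(2N-1)!}+O(z^3),\qquad\frac{s_2}2=\frac z{(N-2)!}+\frac{2^{2N-3}z^2}{(2N-2)!}+O(z^3).$$

Since $w=4^\Delta(\Delta!)^2/(2\Delta+1)!$, this gives $s_2/2=\Delta\theta+\frac12w\theta^2+O(\theta^3)$.

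Define $\Phi$ and $\Psi$ by $\log\psi=\theta\Phi-\frac12\theta^2\Psi+O(\theta^3)$. Expanding the determinant shows that $\sum_i\partial_i^e\psi=s_e\psi$. Hence

$$\sum_i\partial_i\log\psi=\theta,\qquad\nabla^2\log\psi+|\nabla\log\psi|^2=s_2.$$

Comparing the coefficients of $\theta$ and $\theta^2$ proves parts 1 and 2.

For part 3, extend the coordinates by $u_{i+N}=u_i-1$. The equation for $k_j$ shows that row $i+N$ of the numerator is $z$ times row $i$. When $g_i=0$, applying $\partial_i$ turns row $i$ into row $i+1$, so $\partial_i\psi=0$. Therefore $g_i$ divides both $\partial_i\Phi$ and $\partial_i\Psi$.

When $g_i=g_{i+1}=0$, applying $\partial_i^2$ turns row $i$ into row $i+2$. This is a different row modulo $N$, because $N\ge3$. So $\partial_i^2\psi=0$ there, and hence $\partial_i^2\Phi=0$. Finally, $\partial_i^2\Phi=a_i$ on $\{g_i=0\}$. ∎

**Proof of Lemma 2.** Let $\Sigma_n$ be a random walk with steps distributed as $\xi$. For $x\ge0$, put

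$$\tau_x=\min\{n\ge1:x+\Sigma_n\le0\},\qquad\varphi_0(x)=\mathbb E\,r(x+\Sigma_{\tau_x}).$$

The ladder height $H=-\Sigma_{\tau_0}$ has a density and exponential moments. For standard Gaussian steps, $\mathbb EH^2/(2\mathbb EH)=-\zeta_R(1/2)/\sqrt{2\pi}$ [13], [14]. For our steps of variance 2 this ratio is $\kappa$, so $\varphi_0(0)=0$. Conditioning on the first step then gives

$$\varphi_0(x)=\mathbb E\big[\varphi_0((x+\xi)^+)+r(x+\xi)\big].\tag{20}$$

Decomposing at ladder epochs shows that $\varphi_0$ is the convolution of the renewal measure of $H$ with the exponentially decaying function $x\mapsto\mathbb E\,r(x-H)$. For a step law with a density and an exponential moment, such a convolution converges exponentially fast [15, Theorem VII.2.10].

Put $\varphi=\varphi_0-\varphi_0(\infty)$, which also satisfies (20). Then $q(x)=\varphi(x^+)+r(x)$ has the required properties. ∎

**Proof of Lemma 3.** We use the martingale construction of [16]. By [1, Lemma 6], started in state 1,

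$$L_t=e^{f_1(X_1)}(p^+)^\top A_t\cdots A_2\,e_1.$$

Here $p^+$ is a fixed positive vector and $e_1$ is the first canonical vector. Each $A_k$ is a diagonal matrix with entries $e^{f_m(X_k)}$, multiplied by a fixed nonnegative matrix. The graph of the fixed matrix is strongly connected and has cycles of lengths $N$ and $N-1$, so its $n_0$th power is positive for some $n_0$.

Put $\phi_k=|f_1(X_k)|+|f_2(X_k)|$, so that $\|\phi_k\|_2\le C(1+\ell^2)$. Every entry of a product of $n_0$ consecutive matrices has a logarithm bounded in absolute value by $C+\sum\phi_k$.

In this proof $|\cdot|$ denotes the sum of the entries of a vector, and $A$ is a copy of $A_k$. The Markov chains $x\mapsto Ax/|Ax|$ and $y\mapsto A^\top y/|A^\top y|$ on the probability simplex are Feller. They therefore have ergodic stationary laws $\nu$ and $\nu^*$. Applying $n_0$ steps shows that $\int\log(1/\min_iy_i)\,d\nu^*\le C(1+\ell^2)$. Thus, for nonzero $x\ge0$, the function $\chi(x)=\int\log(y^\top x)\,d\nu^*(y)$ satisfies

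$$\big|\chi(x)-\log|x|\big|\le C(1+\ell^2).$$

Stationarity of $\nu^*$ gives $\mathbb E\chi(Ax)=\chi(x)+\gamma$, where $\gamma=\mathbb E\int\log|A^\top y|\,d\nu^*(y)$. Take $x_0\sim\nu$ independent of the noise. Then

$$M_t=\chi(A_t\cdots A_1x_0)-\chi(x_0)-t\gamma$$

is a martingale with stationary ergodic square-integrable increments. Comparing entries after $n_0+1$ steps gives

$$\big|\log L_t-\log|A_t\cdots A_1x_0|\big|\le C+2\sum_{k\le n_0+1}\phi_k.$$

Hence $\gamma=-\zeta$, and (3) holds. By the central limit theorem for such martingales [17], $(\log L_t+t\zeta)/\sqrt t$ converges in law to $\mathcal N(0,V)$.

The passage to (4) is the classical argument of [18]. For $\epsilon>0$, put $c_\pm=t\zeta-\sqrt t\,(\sqrt V\,Q^{-1}(\alpha)\pm\epsilon)$. The test that declares $\mathcal H_1$ when $\log L_t>-c_+$ eventually has level $\alpha$, and its miss probability is at most $e^{-c_+}$. Conversely, every test of level $\alpha$ has miss probability at least $e^{-c_-}[\mathbb P(\log L_t\ge-c_-)-\alpha]$. The bracket has a positive limit. Letting $\epsilon\to0$ proves (4). ∎

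**Proof of Lemma 4.** A feasible sequence $s^t$ is determined by its state-2 times $t_1<\dots<t_n$. With $t_0=0$, they form a chain with steps in $[1,N]$ and endpoint $t_n>t-N$. Its number of slips is $D=Nn-t_n$, so

$$\frac{t\ell}N+\sum_j(\omega_{t_j}-\ell)=\sum_j\omega_{t_j}-\frac{\ell D}N+\frac{\ell(t-t_n)}N.\tag{21}$$

Note also that $e^{-\beta\delta D/N}=(p_0/\ell)^{2D}$.

For the lower bound, keep only the sequence given by an optimal chain for $T^{N-1}_t(\ell+\delta)$. Its probability is at least

$$p_*^{\,n-D}p_0^D\ge p_*^{\,t/N}e^{-\beta\delta D/N}.$$

Together with (21), this gives the first inequality in (5).

For the upper bound, observe that for at least $n-1-2D$ indices $j$, steps $j$ and $j+1$ both equal $N$. Each such index contributes a complete state-1 phase of length $\Delta$ and a complete state-2 phase of length 1. Hence $P(s^t)\le p_*^{\,t/N-2-2D}$. By (21), the contribution of $s^t$ to $e^{F_t}$ is at most

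$$p_*^{-2}\,\ell^{-2D}\exp\big(\beta\ell+\beta T^1_{t_n}(\ell-\delta)\big).$$

Summing over $n\le t$ and over the steps gives $\sum_{s^t}\ell^{-2D}\le t(1-\ell^{-2})^{-t}\le te^{2t/\ell^2}$. This proves the second inequality. ∎

**Proof of Lemma 5.** Consider a finite solution of (6). Trace the maximizers back $m+1$ steps from time $t+1$, and let $t'$ be the time reached. We construct a chain from $t'$ to $t$.

If one of the traced steps exceeds $m$, shorten it by one. Otherwise $t-t'=m(m+1)-1$, and we use $m-1$ steps of length $m+1$ and one step of length $m$. In both cases the new chain is admissible and has at most $m+1$ steps. Comparing it with the traced chain gives

$$G_t\ge-2N\max_{t+1-N^2<k\le t+1}|\omega_k|.$$

The bound on $d_t$ follows. The upper bound on $G_t$ then follows from the identity $\sum_{i<N}G_{t+i}=\ell-d_t-\omega_{t+N}$. This proves (8) wherever (6) has been in force for at least $N^2$ steps.

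The vectors $(G_{t-N+1},\dots,G_{t-1})$ form a Feller chain driven by $\omega_t$. Started from zero, this chain is tight by (8), so it has a stationary law. Its two-sided stationary version gives the required solution.

For $N^2\le t<N^2+N$, both $U_t$ and $T_t^m(\ell)-t\ell/N$ are bounded in absolute value by $C(\ell+\max_{|k|\le3N^2}|\omega_k|)$. The recursion (6) does not increase the largest difference between two solutions over a window of length $N$. This proves (9). ∎
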